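# Minimax Estimation of Asset Pricing Functionals under Recursive Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately an equilibrium pricing functional can be recovered from $T$ transitions of the state in a Lucas economy with known Epstein–Zin preferences. The state lies in $[0,1]^n$. Its unknown transition density is bounded below and has Hölder smoothness $\rho>0$, and the price has smoothness $s\ge\rho$.

The regression rate $T^{-s/(2s+n)}$ is attainable for every $\rho$ if utility is time-separable, if consumption is constant, or if the dividend is proportional to consumption. In every other case, rough dynamics limit the gain from a smooth price. Over large enough Hölder balls, and with non-unit elasticity of intertemporal substitution, the minimax $L^2$ rate is then the slower of the regression rate and $T^{-1/(1+n/(4\rho)+n/(2s))}$. With unit elasticity it is the slower of the regression rate and $T^{-4\rho/(4\rho+n)}$, provided $s>n/2$ or $\rho>n/12$. The upper and lower bounds agree up to constants.

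**JEL codes:** C14, C22, G12.

**Keywords:** Euler equation, Epstein–Zin preferences, minimax lower bound, bias correction.

## 1 Introduction

This paper determines how much an econometrician can gain from knowing that an asset price is a smooth function of the state of the economy. We work in the exchange economy of Lucas (1978), where the price solves an integral equation of the second kind whose operator depends on an unknown transition density.

If that density has smoothness $\rho$ and the state has dimension $n$, the plug-in estimator of Carrasco, Florens and Renault (2007) converges at the rate $T^{-\rho/(2\rho+n)}$. Simoni (2009) constructs regularized posterior means and reports faster rates, governed by the regularity of the price. The conditions in her Section 4.1 and Theorem 5 force $\rho>n/2$, and the stochastic discount factor is taken as known. She suggests that the method extends to Epstein–Zin preferences with small changes.

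Under those preferences, however, the discount factor contains the continuation value. It is therefore unknown even when all preference parameters are known, and it can be as rough as the dynamics while the price remains smooth. We show that this changes the best attainable rate.

Let $s\ge\rho$ be the Hölder smoothness of the price, $\psi$ the elasticity of intertemporal substitution, and

$$
\kappa_0=\frac{s}{2s+n},\qquad \kappa_1=\frac{4\rho}{4\rho+n},\qquad \kappa_2=\Big(1+\frac n{4\rho}+\frac n{2s}\Big)^{-1}.
$$

Call the pricing problem *simple* if utility is time-separable, consumption is constant, or the dividend is proportional to consumption. For states in a cube, transition densities bounded below and large enough Hölder balls, the minimax root mean integrated squared error is of order $T^{-\kappa}$, with $\kappa$ as follows.

| Pricing problem | Exponent $\kappa$ |
|---|---|
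| Simple, with a price that depends on the dynamics | $\kappa_0$ |
| Not simple, $\psi=1$, and $s>n/2$ or $\rho>n/12$ | $\min(\kappa_0,\kappa_1)$ |
| Not simple, $\psi\neq1$ | $\min(\kappa_0,\kappa_2)$ |

For $\rho<n/4$ and large $s$ the three exponents are distinct. A single tree can therefore be harder to price than the market portfolio, and unit elasticity can be easier than every other non-separable specification.

Two literatures are close to this work. The first estimates solutions of Bellman and Euler equations. With time-separable utility our equation is a linear Bellman equation, for which Chen and Qi (2022) establish the regression rate of Stone (1982). That part of the first row is essentially known. For recursive preferences, Chen, Favilukis and Ludvigson (2013) estimate preference parameters with a nonparametric continuation value, and Christensen (2017) derives convergence rates for sieve estimators of the continuation value when $\psi=1$. To our knowledge, both the lower and the upper bounds in the last two rows are new.

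The second literature concerns nonlinear functionals. The exponent $\kappa_1$ is that of integral functionals of an $n$-dimensional density (Bickel and Ritov, 1988; Birgé and Massart, 1995). Kennedy, Balakrishnan, Robins and Wasserman (2024) found $\kappa_2$ for heterogeneous treatment effects, with an upper bound that requires an accurate estimate of the covariate density. See also Hou and Li (2026) and Liu and Neykov (2026). We borrow the idea of a two-scale mixture from Kennedy *et al.* We also use Taylor expansions evaluated on independent subsamples (Nemirovski, 2000; Koltchinskii and Li, 2023) and the removal of products of high frequencies (Kerkyacharian and Picard, 1996; Robins *et al.*, 2008).

Those results do not cover the present problem. Our target solves a nonlinear fixed-point equation in a kernel of $2n$ variables, and the stationary density is itself only $\rho$-smooth. Every alternative in a lower bound must be an exact equilibrium with a smooth price. Finally, to reach $\kappa_1$ for a whole function we use a device specific to time series, based on triples of consecutive states.

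Section 2 presents the model and Section 3 the estimation tools. Section 4 states the upper and lower bounds and compares them with earlier rates. Section 5 concludes. Proofs are in the Appendix.

## 2 Rational Expectations Asset Pricing Model

### 2.1 The economy

The state $Y_t$ is a stationary Markov chain on $\mathcal Y=[0,1]^n$ with transition density $f(y'|y)$ and stationary density $\pi$. Write $Pg(y)=\int f(y'|y)g(y')dy'$. Consumption is $C_t=c(Y_t)$ and the asset pays the dividend $b(Y_t)$.

**Assumption 1** *The functions $b,c$ are known, positive and $C^\infty$ on $\mathcal Y$. The discount factor $\beta\in(0,1)$, the risk aversion $\gamma>0$ and the elasticity $\psi>0$ are known.*

Following Epstein and Zin (1989), utility satisfies

$$
V_t^{1-1/\psi}=(1-\beta)C_t^{1-1/\psi}+\beta\mathcal R_t^{1-1/\psi},\qquad \mathcal R_t=(\mathbb E_tV_{t+1}^{1-\gamma})^{1/(1-\gamma)},
$$

with the usual logarithmic limits at $\psi=1$ and $\gamma=1$. It is time-separable when $\gamma\psi=1$. The pricing functional $p=p_f$ solves

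$$
p(Y_t)=\mathbb E_t[M_{t+1}(b+p)(Y_{t+1})],\qquad M_{t+1}=\beta\Big(\frac{C_{t+1}}{C_t}\Big)^{-1/\psi}\Big(\frac{V_{t+1}}{\mathcal R_t}\Big)^{1/\psi-\gamma}.
$$

Put $q=c^{-1/\psi}p$ and $d=c^{-1/\psi}b$, and change variables as follows.

- If $\psi\ne1$, let $u=c^{1-1/\psi}$, $v=V^{1-1/\psi}/(1-\beta)$ and $\varphi(v)=v^\theta/\theta$, where $\theta=(1-\gamma)/(1-1/\psi)$. For $\theta=0$ take $\varphi=\log$.
- If $\psi=1$, let $u=\log c$, $v=\log V/(1-\beta)$ and $\varphi(v)=e^{\lambda v}/\lambda$, where $\lambda=(1-\gamma)(1-\beta)$. For $\lambda=0$ take $\varphi(v)=v$.

In both cases the equilibrium conditions become

$$
v=u+\beta R,\qquad \varphi(R)=P\varphi(v),\qquad q=K(d+q),\qquad Kg:=\frac{\beta P[\varphi'(v)g]}{\varphi'(R)}.\tag{1}
$$

We consider bounded solutions, with $\inf v>0$ if $\psi\ne1$. Estimating $p$ is equivalent to estimating $q$.

The problem is simple when $\gamma\psi=1$, $c$ is constant, or $b/c$ is constant. If it is simple and $d$ is constant, then $q=\beta d/(1-\beta)$ for every $f$ and there is nothing to estimate.

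### 2.2 Characterization of the equilibrium

Let $m=(m_1,m_2)^\top$, with $m_1=P[\varphi'(v)(d+q)]$ and $m_2=P\varphi(v)$, and let $\chi=\varphi'\circ\varphi^{-1}$. Then

$$
v=u+\beta\varphi^{-1}(m_2),\qquad q=\beta m_1/\chi(m_2).\tag{2}
$$

Substituting (2) in $(\varphi'(v)(d+q),\varphi(v))^\top$ defines a known smooth function $\Phi(y,m)$. Writing $\Phi(m)$ for $y\mapsto\Phi(y,m(y))$, we see that (1) is equivalent to

$$
m=P\Phi(m).\tag{3}
$$

Let $\mathcal Ag=P[\partial_m\Phi(m)g]$ be the derivative of the right-hand side.

**Lemma 1** *Let $f$ be any measurable transition density bounded by a constant. Then (1) has a unique solution. The function $q$ is bounded above and away from zero, and $m$ takes values in a compact subset of the domain of $\Phi$. The operator $\mathcal A$ is block triangular with two equal diagonal blocks $\mathcal A_\circ$. The inverses of $I-K$, $I-\mathcal A_\circ$ and $I-\mathcal A$ each equal the identity plus an operator with bounded kernel. All these bounds are uniform in $f$.*

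The pricing equation is thus well-posed, and the lower bounds below are not caused by an unstable inversion.

## 3 Econometric Analysis

### 3.1 The statistical experiment

Norms and inner products refer to Lebesgue measure. The space $C^\rho$ consists of functions whose derivatives of order $\lceil\rho\rceil-1$ are Hölder with exponent $\rho+1-\lceil\rho\rceil$.

**Assumption 2** *We observe $Y_1,\dots,Y_{T+1}$. For known $0<\rho\le s$ and $\Lambda>1$, the transition density belongs to*
$$
\mathcal F=\{f:\ f\ge1/\Lambda,\ \|f\|_{C^\rho(\mathcal Y^2)}\le\Lambda,\ \|p_f\|_{C^s(\mathcal Y)}\le\Lambda\}.
$$

The minimax risk is $\mathfrak R_T=\inf_{\hat p}\sup_{f\in\mathcal F}(\mathbb E_f\|\hat p-p_f\|_2^2)^{1/2}$. Throughout, $T$ is large, and constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend on neither $T$ nor $f$.

Fix an integer $r\ge s$. Let $\mathcal V_j^r$ be the space of functions that are polynomials of degree at most $r$ in each coordinate on each dyadic cube of side $2^{-j}$. Denote by $S_j$ and $S_j'$ the orthogonal projections on $\mathcal V_j^r$ and $\mathcal V_j^{2r}$. Denote by $\Pi_j$ the analogous projection on $\mathcal Y^2$ with degree $4r$.

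The kernel of each projection vanishes unless its two arguments share a cube, and is bounded by a constant over the volume of that cube. Each projection approximates a $C^\rho$ function uniformly within $O(2^{-j\rho})$, and likewise for $C^s$.

### 3.2 Sample splitting and the pilot estimator

The joint density $J(y,y')=\pi(y)f(y'|y)$ is bounded in $C^\rho$ and lies between $\Lambda^{-2}$ and $\Lambda^2$. Put $J_j=\Pi_jJ$. Let $\mathcal J$ be the convex set of measurable kernels with values in $[\Lambda^{-2}/2,2\Lambda^2]$. After division by $\pi_J=\int J(\cdot,y')dy'$, any $J\in\mathcal J$ defines an operator $P_J$ and an equilibrium $m(J),q(J)$.

We use a fixed number of blocks of $N+2$ consecutive observations, separated by gaps of length $N\asymp T$. Since $f\ge1/\Lambda$, their joint law is exponentially close in total variation to that of independent stationary blocks. Every final estimator is truncated to the known range of $q$, so we may treat the blocks as independent.

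Since $f(y'|y)\ge\Lambda^{-2}\pi(y')$, the operator $P$ has norm at most $1-\Lambda^{-2}$ on centered functions in $L^2(\pi)$. Summing covariances within a block gives

$$
\operatorname{Var}\Big(\frac1N\sum_tg(Y_t,Y_{t+1},Y_{t+2})\Big)\lesssim\frac{\|g\|_2^2}T.\tag{4}
$$

Take $2^{j_0}\asymp T^{\eta_0}$ for a small $\eta_0>0$, and put $\delta=2^{-j_0\rho}$. To obtain the pilot $\hat J$, apply $\Pi_{j_0}$ to the empirical measure of the pairs in one block and truncate the result to $\mathcal J$. By (4) and Chebyshev's inequality,

$$
\|\hat J-J\|_\infty\lesssim\delta\tag{5}
$$

except with probability $O(2^{4nj_0}\delta^{-2}/T)$. For small $\eta_0$ this probability is $O(T^{-2\kappa_0})$, which does not affect any of our rates. In the upper bounds, all expectations are conditional on a pilot satisfying (5). We also take $\eta_0$ small enough that $j_0$ is below every level $L$ used later.

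### 3.3 A bias-corrected plug-in estimator

For a kernel $D$ let $[\![D]\!]=\sup_y\int|D(y,y')|dy'+\sup_{y'}\int|D(y,y')|dy$.

**Definition 1** *A $k$-linear map $H$ from bounded kernels to bounded functions is* dominated *if $|H[D_1,\dots,D_k]|\le\bar H[|D_1|,\dots,|D_k|]$ for a positive $k$-linear map $\bar H$ that satisfies, for nonnegative kernels and every $i$,*
$$
\|\bar H[D_1,\dots,D_k]\|_\infty\lesssim\prod_l[\![D_l]\!],\qquad \|\bar H[D_1,\dots,D_k]\|_1\lesssim\|D_i\|_1\prod_{l\ne i}[\![D_l]\!].
$$
*A bounded map $G$ from $\mathcal J$ to bounded functions is* regular *if it is $C^\infty$ for the supremum norms and each derivative $G^{(k)}(J)$ is dominated, uniformly in $J$.*

We also need a bound on the effect of smoothing the true $J$:

$$
|\langle g,G(J_L)-G(J)\rangle|\lesssim2^{-2L\rho}\|g\|_1\qquad\text{for all }g\in\mathcal V_L^{2r}.\tag{6}
$$

**Lemma 2** *If $G(J)(y)$ is a fixed smooth function of $(y,m(J)(y))$, then $G$ is regular and satisfies (6) for $L\ge j_0$.*

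Put $D_{j_0}=J_{j_0}-\hat J$ and $D_j=J_j-J_{j-1}$ for $j>j_0$, so that $\|D_j\|_\infty\lesssim2^{-j\rho}$. Replacing $J$ by the empirical measure of the pairs in a new block $i$ gives an unbiased estimator $\hat D_j^{(i)}$ of $D_j$. For a fixed integer $k_0\ge2L/j_0$, define

$$
\hat G_L=G(\hat J)+\sum_{k=1}^{k_0}\frac1{k!}\sum_{\substack{j_0\le j_1,\dots,j_k\le L\\ j_1+\dots+j_k\le9L/4}}G^{(k)}(\hat J)\big[\hat D^{(1)}_{j_1},\dots,\hat D^{(k)}_{j_k}\big].\tag{7}
$$

**Proposition 1** *Let $G$ be regular and satisfy (6). Suppose $L\ge j_0$ and $2^{Ln}\le T^{2-\eta}$ for a fixed $\eta>0$. Then, for $g\in\mathcal V_L^{2r}$,*
$$
\mathbb E\langle g,\hat G_L-G(J)\rangle^2\lesssim2^{-4L\rho}\|g\|_1^2+\Big(\frac1T+\frac{2^{Ln}}{T^2}\Big)\|g\|_2^2.
$$

The variance involves the dimension $n$, although $J$ has $2n$ arguments.

### 3.4 Newton iteration on the Euler equation

Our second estimator works with residuals. Given a candidate function $x$ and a residual $\zeta_t(x)$, define on a new block

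$$
\hat\Psi(x)=\frac1N\sum_tS_\ell(\cdot,Y_t)\,\frac{\zeta_t(x)}{\pi_{\hat J}(Y_t)}.\tag{8}
$$

**Lemma 3** *Let $\varepsilon$ be a negative power of $T$, let $2^\ell\asymp\varepsilon^{-1/s}$, and let $\|x_*\|_{C^s}\lesssim1$. Let $\mathcal K$ be $K$ or $\mathcal A_\circ$, and let $\hat{\mathcal K}$ be the same operator computed from $\hat J$. Suppose that for some $\eta>0$ and every nonrandom $x\in\mathcal V_\ell^r$,*
$$
\mathbb E\|\hat\Psi(x)+S_\ell(I-\mathcal K)(x-x_*)\|_2^2\lesssim\varepsilon^2+T^{-\eta}\|x-x_*\|_2^2.\tag{9}
$$
*Set $x_0=0$ and $x_{k+1}=x_k+S_\ell(I-\hat{\mathcal K})^{-1}\hat\Psi(x_k)$, using new blocks at each step. Then $\mathbb E\|x_k-x_*\|_2^2\lesssim\varepsilon^2$ after a number of steps that does not depend on $T$.*

## 4 Asymptotic Analysis

### 4.1 Speed of convergence

**Theorem 1** *Under Assumptions 1 and 2:*

*(i) $\mathfrak R_T\lesssim T^{-\min(\kappa_0,\kappa_2)}$.*

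*(ii) If the problem is simple, then $\mathfrak R_T\lesssim T^{-\kappa_0}$. This rate is also attainable in any problem if the stochastic discount factor is revealed to the econometrician.*

*(iii) If $\psi=1$, and $s>n/2$ or $\rho>n/12$, then $\mathfrak R_T\lesssim T^{-\min(\kappa_0,\kappa_1)}$.*

The idea behind (iii) is that, for $\psi=1$, the Euler equation is a linear moment condition with the unknown weight $w=e^{\lambda v}$:

$$
\mathbb E\big[w(Y_{t+1})\{\beta(d+q)(Y_{t+1})-q(Y_t)\}\,\big|\,Y_t\big]=0.\tag{10}
$$

The fine oscillations of $w$ cannot be estimated. But $w(Y_{t+1})$ depends on the conditional mean of $w(Y_{t+2})$, and the sample contains a draw of $Y_{t+2}$ from exactly the state $Y_{t+1}$. A weight that depends on both states reproduces those oscillations to first order, on average.

### 4.2 Lower bounds

**Theorem 2** *Under Assumptions 1 and 2, let $\Lambda$ exceed a constant depending on $(n,\rho,s,\beta,\gamma,\psi,b,c)$.*

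*(i) Unless the problem is simple and $d$ is constant, $\mathfrak R_T\gtrsim T^{-\kappa_0}$.*

*(ii) If the problem is not simple and $\psi\neq1$, then $\mathfrak R_T\gtrsim T^{-\kappa_2}$.*

*(iii) If the problem is not simple and $\psi=1$, then $\mathfrak R_T\gtrsim T^{-\kappa_1}$.*

Equation (2) explains the difference between (ii) and (iii). The values of $m$ compatible with a given price form the curve $m_1=q\chi(m_2)/\beta$. We let $m(y)$ oscillate rapidly along this curve, which keeps the price smooth.

In case (ii) the curve is not a line. The local average of $m$ then corresponds to a different price, and a separate pricing error can be hidden in each small region of the state space. In case (iii) the curve is a ray. The oscillations then affect the price only through an integral of the continuation value.

Together, the two theorems give the table of the Introduction.

**Corollary 1** *Under the assumptions of Theorem 2:*

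*(i) $\mathfrak R_T\asymp T^{-\kappa_0}$ if the problem is simple and $d$ is not constant.*

*(ii) $\mathfrak R_T\asymp T^{-\min(\kappa_0,\kappa_2)}$ if it is not simple and $\psi\ne1$.*

*(iii) $\mathfrak R_T\asymp T^{-\min(\kappa_0,\kappa_1)}$ if it is not simple, $\psi=1$, and $s>n/2$ or $\rho>n/12$.*

### 4.3 Comparison with the classical and Bayesian estimators

Whenever $s>\rho$, all three exponents exceed the classical $\rho/(2\rho+n)$. The gain from a smooth price emphasized by Simoni (2009) is therefore available for every $\rho>0$ and every Epstein–Zin specification.

The full regression rate requires more in a problem that is not simple. In Corollary 1(ii) and (iii), respectively, it is attainable if and only if

$$
\rho\ge\frac{ns}{4s+2n}\qquad\text{and}\qquad\rho\ge\frac{ns}{4s+4n}.
$$

Both thresholds are below $n/4$. If $\rho<n/4$, no value of $s$ raises the exponent above $\kappa_1<1/2$. This limit applies to all estimators, including regularized posterior means under any prior. It does not contradict Simoni's theorems, which use source conditions and a known discount factor. It limits their extension to recursive preferences.

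As an example, take eight trees with outputs $1+y_i$, a Lipschitz transition density, $s=16$ and $\gamma\psi\neq1$. The classical exponent is $1/10$. If $\psi\ne1$, the minimax exponent is $2/5$ for the market portfolio and $4/13$ for a single tree. If $\psi=1$, it is $1/3$ for a single tree.

## 5 Conclusions

Under recursive preferences, the need to learn the discount factor can reduce the best rate for a smooth price by a power of the sample size. We have identified the preferences and assets for which this can happen and, apart from one region, the exact size of the loss.

That region consists of non-simple problems with $\psi=1$, $s\le n/2$ and $\rho\le n/12$. There we prove only that the exponent lies between $\min(\kappa_0,\kappa_2)$ and $\min(\kappa_0,\kappa_1)$. Our estimators use $\rho$ and $s$ and are designed to establish rates. Adaptation and unbounded state spaces are not treated.

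## Appendix A: Proofs

### A.1 Proof of Lemma 1

Let $\psi\ne1$. Take any compact interval of positive numbers containing the range of $u/(1-\beta)$. The map $v\mapsto u+\beta R$ preserves the functions with values in that interval.

Since $R$ is monotone and homogeneous of degree one in $v$, the map $\log v\mapsto\log R$ is 1-Lipschitz in the supremum norm. Hence $\log v\mapsto\log(u+\beta R)$ is a contraction, with modulus at most $\sup\beta R/(u+\beta R)<1$. This gives existence, uniqueness and bounds for $v$.

The operator $K$ is positive and $Kv=\beta R=v-u$, so $\|K^j\|$ decays geometrically in the supremum norm. If $\psi=1$, the recursion for $v$ is a $\beta$-contraction and $K1=\beta$, with the same consequences. Thus $q=\sum_{j\ge1}K^jd$ is unique and bounded above and away from zero.

The component $\Phi_2$ does not depend on $m_1$, and $\partial_{m_1}\Phi_1=\partial_{m_2}\Phi_2=\beta\varphi'(v)/\varphi'(R)$. Hence $\mathcal A_\circ g=\varphi'(R)K[g/\varphi'(R)]$, and all three inverses are bounded in the supremum norm. Finally, $(I-\mathcal A)^{-1}=I+(I-\mathcal A)^{-1}\mathcal A$, and the last term has a bounded kernel because $\mathcal A$ does. The same argument applies to $K$ and $\mathcal A_\circ$. ∎

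### A.2 Proof of Lemma 2

*Regularity.* Domination is preserved by the following operations:

- sums, and multiplication by bounded functions;
- pointwise products of maps with disjoint sets of arguments;
- application of an integral operator whose kernel has bounded $[\![\cdot]\!]$;
- passage from $H$ to $\int D_0(\cdot,y')H[\dots](y')dy'$, where $D_0$ is a new argument and $H$ is dominated or is a bounded function.

In each case the dominating map is obtained by taking absolute values. The required bounds follow from $\|g_1g_2\|_1\le\|g_1\|_1\|g_2\|_\infty$ and from two facts about a kernel $D$. It acts on both $L^1$ and $L^\infty$ with norm at most $[\![D]\!]$, and from $L^\infty$ to $L^1$ with norm at most $\|D\|_1$.

Write (3) as
$$
\int J(y,y')\{\Phi(y',m(y'))-m(y)\}dy'=0.
$$
The derivative in $m$ is $-\pi_J(I-\mathcal A)$, so $m(J)$ is $C^\infty$ by the implicit function theorem. Differentiating $k$ times expresses $\pi_J(I-\mathcal A)m^{(k)}$ through lower derivatives and the listed operations. By Lemma 1 and induction, $m$ is regular. The chain rule shows that $G$ is regular.

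*Proof of (6).* Let $\Delta=J_L-J=O(2^{-L\rho})$. The Taylor remainder after the linear term is uniformly $O(2^{-2L\rho})$. The linear term for $m$ is $(I-\mathcal A)^{-1}x$, where
$$
x(y)=\frac1{\pi(y)}\int\Delta(y,y')\{\Phi(y',m(y'))-m(y)\}dy'.
$$
By (3), $m$ is bounded in $C^\rho$. For $h\in C^\rho$, the function $h(y)\pi(y)^{-1}\{\Phi(y',m(y'))-m(y)\}$ is therefore within $O(2^{-L\rho}\|h\|_{C^\rho})$ of a piecewise polynomial of degree $r$ at level $L$. The product of that polynomial with $g\in\mathcal V_L^{2r}$ is orthogonal to $\Delta$. Hence
$$
|\langle gh,x\rangle|\lesssim2^{-2L\rho}\|g\|_1\|h\|_{C^\rho}.\tag{11}
$$
Taking $g=1$ and letting $h$ run over the rows of the kernel of $\mathcal A$ gives $\|\mathcal Ax\|_\infty\lesssim2^{-2L\rho}$. So $(I-\mathcal A)^{-1}x=x+O(2^{-2L\rho})$. Now apply (11) with $h$ equal to the $m$-derivatives of the function defining $G$. ∎

### A.3 Proof of Proposition 1

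*Bias.* By independence, $\mathbb E\hat G_L$ is (7) with $D_j$ in place of $\hat D_j^{(i)}$. Without the restriction on $j_1+\dots+j_k$, this would be the Taylor polynomial of $G(J_L)$ at $\hat J$, whose remainder is $O(\delta^{k_0+1})$. The omitted terms total $O(L^{k_0}2^{-9L\rho/4})$. Thus $\|\mathbb E\hat G_L-G(J_L)\|_\infty\lesssim2^{-2L\rho}$, and (6) gives the bias bound.

*Variance.* We use the following product rule, which is proved by conditioning on one factor at a time. If $X_1,\dots,X_l$ are independent random functions or signed measures with $\mathbb E\langle g,X_i\rangle^2\le a_i\|g\|_2^2$ for all $g$, then
$$
\mathbb E\langle H,X_1\otimes\dots\otimes X_l\rangle^2\le a_1\cdots a_l\,\|H\|_2^2.\tag{12}
$$

Fix a term of (7) and split each $\hat D^{(i)}_{j_i}$ into its mean and its centered part. The centered part is the integral of a kernel $e_{j_i}(z)$ against the centered empirical measure of $z=(Y_t,Y_{t+1})$. The properties of $\Pi_j$ give
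$$
\|e_j(z)\|_1\lesssim1,\qquad[\![e_j(z)]\!]\lesssim2^{jn},\qquad\Big\|\int|e_j(z)|dz\Big\|_\infty\lesssim1.
$$

Consider the contribution in which the centered arguments form a set $I$ of size $l\ge1$. Let $H_z$ be $G^{(k)}(\hat J)$ evaluated at $e_{j_i}(z_i)$ for $i\in I$ and at $D_{j_i}$ for $i\notin I$. Let $\bar H_z$ be its dominating function. Then
$$
\|\bar H_z\|_1\lesssim\delta^{k-l}2^{n\sigma},\qquad\Big\|\int\bar H_z\,dz\Big\|_\infty\lesssim\delta^{k-l},\qquad\sigma:=\sum_{i\in I}j_i-\max_{i\in I}j_i.
$$
The first bound uses Definition 1 with the $L^1$ norm placed on the finest centered argument. The second uses multilinearity to move the integrals inside $\bar H$.

By Cauchy–Schwarz, $\langle g,H_z\rangle^2\le\|\bar H_z\|_1\langle g^2,\bar H_z\rangle$. By (4) and (12), the contribution tested against $g$ therefore has variance at most a constant times
$$
\delta^{2(k-l)}\,2^{n\sigma}\,T^{-l}\,\|g\|_2^2.\tag{13}
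$$

For $k\le2$ the restriction in (7) is void and the sums telescope. The same calculation with the kernel of $\Pi_L$ then gives the variance $O(T^{-1}+2^{Ln}T^{-2})\|g\|_2^2$.

For $k\ge3$ and $l\le2$, (13) is smaller than this by a factor $\delta^2$. For $l\ge3$ we have $\sigma\le\frac94L(1-1/l)\le Ll/2$, so
$$
2^{n\sigma}T^{-l}\le(2^{Ln}T^{-2})^{l/2}\le T^{-\eta/2}\,2^{Ln}T^{-2}.
$$
These polynomial gains absorb the $O(L^{k_0})$ terms with $k\geq3$. ∎

### A.4 Proof of Lemma 3

Let $e_k=x_k-x_*$. Since $x_k\in\mathcal V_\ell^r$, we have $\|(I-S_\ell)e_k\|_2\lesssim\varepsilon$. The kernel of $\mathcal K$ is $C^\rho$, so $\|(I-S_\ell)\mathcal K\|\lesssim2^{-\ell\rho}$ on $L^2$. Lemma 2 and (5) give $\|\hat{\mathcal K}-\mathcal K\|\lesssim\delta$.

Applying (9) conditionally on $x_k$, we obtain $\hat\Psi(x_k)=-(I-\hat{\mathcal K})e_k+\omega_k$, where $\mathbb E\|\omega_k\|_2^2\lesssim\varepsilon^2+T^{-\eta'}\mathbb E\|e_k\|_2^2$ for some $\eta'>0$. Thus
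$$
e_{k+1}=(I-S_\ell)e_k+S_\ell(I-\hat{\mathcal K})^{-1}\omega_k.
$$
By Lemma 1, $\mathbb E\|e_{k+1}\|_2^2\lesssim\varepsilon^2+T^{-\eta'}\mathbb E\|e_k\|_2^2$. A fixed number of steps suffices. ∎

### A.5 Proof of Theorem 1(i) and (ii)

(i) Let $\varepsilon=T^{-\min(\kappa_0,\kappa_2)}$. Choose $\ell\le L$ with $2^\ell\asymp\varepsilon^{-1/s}$ and $2^L\asymp\max(2^\ell,\varepsilon^{-1/(2\rho)})$. Then $2^{\ell n}/T\lesssim\varepsilon^2$, because $\varepsilon\ge T^{-\kappa_0}$. Also
$$
2^{(\ell+L)n}T^{-2}\lesssim\varepsilon^4+\varepsilon^{-n/s-n/(2\rho)}T^{-2}\lesssim\varepsilon^2,
$$
because $\varepsilon\ge T^{-\kappa_2}$. Proposition 1, with $G=q$ and $g=S_\ell(y,\cdot)$, gives
$$
\mathbb E\|S_\ell\hat G_L-q\|_2^2\lesssim2^{-2\ell s}+2^{-4L\rho}+2^{\ell n}(T^{-1}+2^{Ln}T^{-2})\lesssim\varepsilon^2.
$$

(ii) We apply Lemma 3 with $\varepsilon=T^{-\kappa_0}$, and write $e=x-x_*$.

Suppose first that $\tilde M(y,y')=\beta\varphi'(v(y'))/\varphi'(R(y))$ is known. This holds if the discount factor is revealed. It also holds, with $\tilde M=\beta$, if $\gamma\psi=1$ or $c$ is constant. Take $x_*=q$, $\mathcal K=K$ and
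$$
\zeta_t(x)=\tilde M(Y_t,Y_{t+1})(d+x)(Y_{t+1})-x(Y_t).
$$

Suppose next that $b=kc$. If $\psi=1$, the price is known. Otherwise $d=ku$, and $Kv=\beta R$ gives $q=k\beta R$. Hence $x_*=m_2=\varphi(R)$ is bounded in $C^s$, and it suffices to estimate it.

Let $\tilde\Phi(y,\cdot)$ agree with $\Phi_2(y,\cdot)$ on an interval of radius $C\delta$ around $m_2(\hat J)(y)$, and continue it along its tangents outside. For large $C$ the interval contains $x_*(y)$, and every slope of $\tilde\Phi(y,\cdot)$ is within $O(\delta)$ of its slope at $x_*(y)$. Take $\mathcal K=\mathcal A_\circ$ and
$$
\zeta_t(x)=\tilde\Phi(Y_{t+1},x(Y_{t+1}))-x(Y_t).
$$

In both cases $\mathbb E[\zeta_t(x)|Y_t=\cdot]=-(I-\mathcal K)e$, up to an $L^2$ error $O(\delta\|e\|_2)$, and $\pi/\pi_{\hat J}=1+O(\delta)$. By (4), the integrated variance of (8) is $O(2^{\ell n}(1+\|e\|_2^2)/T)$. This proves (9). ∎

### A.6 Proof of Theorem 1(iii)

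Parts (i) and (ii) cover $\rho\ge n/4$ and $\lambda=0$, so assume $\rho<n/4$ and $\lambda\ne0$. Put
$$
w=e^{\lambda v},\qquad z=Pw,\qquad\omega=\beta w/z.
$$
Then $w=e^{\lambda u}z^\beta$, and $\omega$ is the derivative of this expression in $z$. Lemma 2 applies to $w$, $z$ and $\omega$.

Choose $2^L\asymp T^{2/(4\rho+n)}$, and set $\nu=2^{Ln}$ and $\varepsilon_1=T^{-\kappa_1}$. Then $2^{-2L\rho}\asymp\varepsilon_1$ and $T^{-1}\lesssim\nu/T^2\asymp\varepsilon_1^2$. Let $\ell_1=\lceil2L/3\rceil$ and $\ell_2=\lceil L/3\rceil$, so that $\tau:=2^{-\ell_1\rho}\asymp\varepsilon_1^{1/3}$.

*Step 1: a decomposition of the weight.* Define
$$
\Gamma=S_{\ell_1}\omega\otimes S_{\ell_2}w+S_{\ell_2}\omega\otimes S_{\ell_1}w-S_{\ell_2}\omega\otimes S_{\ell_2}w,
$$
$$
w_\circ(y)=w(y)-\int\Gamma(y,y')f(y'|y)dy'.
$$
The difference $S_{\ell_1}\omega\otimes S_{\ell_1}w-\Gamma$ equals $(S_{\ell_1}-S_{\ell_2})\omega\otimes(S_{\ell_1}-S_{\ell_2})w$. Hence $\|\Gamma-\omega\otimes w\|_\infty\lesssim\tau$. We claim that
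$$
\|w_\circ-S'_{\ell_1}w_\circ\|_\infty\lesssim\tau^2.\tag{14}
$$

On a cube of level $\ell_1$, let $\tilde f(y'|y)$ be the Taylor polynomial of $f$ in $y$, so that $|f-\tilde f|\lesssim\tau$. The polynomial $\tilde z=\int\tilde f(y'|\cdot)w(y')dy'$ has bounded coefficients and is within $O(\tau)$ of $z$. Taylor's formula gives $w=e^{\lambda u}\tilde z^\beta+\omega(z-\tilde z)+O(\tau^2)$. Therefore
$$
w_\circ=e^{\lambda u}\tilde z^\beta-\int\Gamma\tilde f\,dy'+\int(\omega\otimes w-\Gamma)(f-\tilde f)\,dy'+O(\tau^2).
$$
The first term has bounded derivatives of every order on the cube. The second is a polynomial of degree at most $2r$ in each coordinate. The third is $O(\tau^2)$. This proves (14).

*Step 2: Proposition 1 applies to $w_\circ$.* As a map of $J$, $w_\circ$ is a signed sum of $w$ and three terms of the form $S_i\omega\cdot P_JS_{i'}w$, with $i,i'\le\ell_1$. It is regular, uniformly in the levels, by the operations listed in A.2.

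We check (6) at any level $L'\ge\ell_1$. By Lemma 2, replacing $J$ by $J_{L'}$ changes $S_i\omega$ and $S_{i'}w$ uniformly by $O(2^{-2L'\rho})$. The remaining change comes from $P_J$. Tested against $g\in\mathcal V_{L'}^{2r}$, it equals
$$
\iint\frac{g(y)S_i\omega(y)}{\pi(y)}\{S_{i'}w(y')-PS_{i'}w(y)\}(J_{L'}-J)\,dy\,dy'+O(2^{-2L'\rho}\|g\|_1).
$$
The functions $1/\pi$ and $PS_{i'}w/\pi$ are bounded in $C^\rho$. Replacing them by their projections under $S_{L'}$ costs $O(2^{-2L'\rho}\|g\|_1)$. The resulting integral vanishes, because $J_{L'}-J$ is orthogonal to piecewise polynomials of degree $4r$.

*Step 3: multilevel estimators.* Fix a small $\eta>0$, and put $L_j=\lceil L-(\frac12-\eta)j\rceil$ for $0\le j\le\ell_1$. Then $\ell_1\le L_j\le L$. For $G\in\{w,\omega\}$ and $i\in\{\ell_1,\ell_2\}$, estimate $S_iG(J)$ by
$$
\sum_{j=0}^i(S_j-S_{j-1})\hat G_{L_j},\qquad S_{-1}=0.
$$
Estimate $S'_{\ell_1}w_\circ$ in the same way, with $S'_j$ in place of $S_j$. Within each estimator, all levels use the same $k_0$ blocks.

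Let $X$ be the error of any one of these estimators. Proposition 1 and Minkowski's inequality give
$$
(\mathbb E\langle g,X\rangle^2)^{1/2}\lesssim\varepsilon_1\sum_{j\le i}2^{(1-2\eta)\rho j}\|(S_j-S_{j-1})g\|_2.
$$
The last norm is $O(2^{-j\rho}\|g\|_{C^\rho})$, and it is also at most $\|g\|_2$. Hence
$$
\mathbb E\langle g,X\rangle^2\lesssim\varepsilon_1^2\|g\|_{C^\rho}^2\qquad\text{and}\qquad\mathbb E\langle g,X\rangle^2\lesssim\varepsilon_1^{4/3}\|g\|_2^2.\tag{15}
$$
Applying Proposition 1 to the kernels of $S_j-S_{j-1}$ gives in addition
$$
\sup_y\mathbb EX(y)^2\lesssim1+2^{in}/T+\nu\,2^{(1/2+\eta)in}/T^2.\tag{16}
$$

*Step 4: the estimated weight.* In $S'_{\ell_1}w_\circ(y)+\Gamma(y,y')$, replace each factor by its estimator, using separate blocks for separate factors. Call the result $\hat W(y,y')$. Each product contains at least one factor of level $\ell_2$. By (16) and independence,
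$$
\sup_{y,y'}\mathbb E\hat W(y,y')^2\lesssim V_T:=(1+\nu^{4/3+\eta}T^{-2})(1+\nu^{7/6+\eta}T^{-2}).\tag{17}
$$

Let $\bar W(y)=\int\hat W(y,y')f(y'|y)dy'$. We show that $\bar W-w$ satisfies (15). The estimation error for $S'_{\ell_1}w_\circ$ does so by Step 3. By (14) and orthogonality, $\langle g,w_\circ-S'_{\ell_1}w_\circ\rangle$ is both $O(\tau^3\|g\|_{C^\rho})$ and $O(\tau^2\|g\|_2)$, as required.

A product whose factors have errors $X$ and $X'$ contributes
$$
\langle gPS_{i'}w,X\rangle+\langle P^*(gS_i\omega),X'\rangle+\langle gf,X\otimes X'\rangle,
$$
where $P^*$ is the adjoint of $P$ in $L^2(dy)$. Both $P$ and $P^*$ map $L^2$ boundedly into $C^\rho$, so (15) controls the first two terms. By (12), the third has second moment $O(\varepsilon_1^{8/3}\|g\|_2^2)$.

*Step 5: the Newton iteration.* Let $\varepsilon=T^{-\min(\kappa_0,\kappa_1)}$ and $2^\ell\asymp\varepsilon^{-1/s}$. In Lemma 3 take $x_*=q$, $\mathcal K=K$ and
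$$
\zeta_t(x)=\frac{\hat W(Y_{t+1},Y_{t+2})\{\beta(d+x)(Y_{t+1})-x(Y_t)\}}{z(\hat J)(Y_t)},
$$
with a new $\hat W$ at each step.

Put $e=x-q$ and $g_y(y')=f(y'|y)\{\beta(d+x)(y')-x(y)\}$. By the Markov property, the mean of $\zeta_t(x)$ given $\hat W$ and $Y_t=y$ is $\langle g_y,\bar W\rangle/z(\hat J)(y)$. By (10),
$$
\langle g_y,w\rangle=-z(y)\,(I-K)e(y).
$$
The function $g_y$ is the sum of a function bounded in $C^\rho$ and a function with $L^2$ norm $O(\|e\|_2+|e(y)|)$. So Step 4 gives
$$
\int\mathbb E\langle g_y,\bar W-w\rangle^2dy\lesssim\varepsilon_1^2+\varepsilon_1^{4/3}\|e\|_2^2.
$$
The pilot values of $z$ and $\pi$ have relative error $O(\delta)$. By (4) and (17), the integrated variance of (8) given $\hat W$ has expectation $O(V_T2^{\ell n}(1+\|e\|_2^2)/T)$. Thus (9) holds once we show that $V_T2^{\ell n}/T\lesssim\varepsilon^2$.

If $\rho>n/12$, then $\nu$ is smaller than $T^{3/2}$ by a power of $T$. For small $\eta$ we get $V_T\lesssim1$, which suffices.

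If $\rho\le n/12$ and $s>n/2$, then $\kappa_1\le1/4<\kappa_0$, so $\varepsilon=\varepsilon_1$. Moreover $T^{3/2}\lesssim\nu\lesssim T^2$. Therefore
$$
V_T\lesssim\nu^{2\eta}(\nu^{4/3}T^{-2}+\nu^{5/2}T^{-4})\lesssim\nu^{2+2\eta}T^{-3}\asymp\nu^{2\eta}T\varepsilon^4.
$$
It follows that $V_T2^{\ell n}/T\lesssim\nu^{2\eta}\varepsilon^{4-n/s}\lesssim\varepsilon^2$ for small $\eta$. ∎

### A.7 Two lemmas for the lower bounds

Let $A$ be a small closed cube in $(0,1)^n$ and let $B=(0,1)^n\setminus A$. Take $A$ so small that each of $c$, $b/c$ and $d$ that is nonconstant on $\mathcal Y$ is nonconstant on $B$.

A *base* is a transition density $f_0(y'|y)=1+t\alpha(y)g_0(y')$, with $\alpha,g_0\in C_c^\infty(B)$, $\int g_0=0$ and $t$ small. It equals one whenever $y\in A$ or $y'\in A$. Write $P_0$, $\mathcal A_0$, $m^0$, $q^0$ and $\Phi^0=\Phi(m^0)$ for its equilibrium objects, and $\mathbb P_0$ for the law of the sample. On $A$, the function $m^0$ equals the constant $\mu^0=\int\Phi^0$.

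All densities constructed below lie in $[1/2,2]$. The constants therefore do not depend on $\Lambda$, which can be chosen last.

**Lemma 4** *Let $f_0+F$ and $f_0+F'$ be transition densities with values in $[1/2,2]$, where $F$ and $F'$ vanish outside $A\times B$. Put $Z=\iint FF'$. The corresponding stationary sample laws satisfy $\int d\mathbb P\,d\mathbb P'/d\mathbb P_0\le8e^{T|Z|}$.*

*Proof.* The kernel $k=(f_0+F)(f_0+F')/f_0$ equals $f_0+F+F'+FF'$. It equals one for $y'\in A$, and $\int k\,dy'=1+\int FF'dy'$.

Let $\nu_1=\pi\pi'/\pi_0$ and $\nu_{t+1}(y')=\int\nu_t(y)k(y,y')dy$. Put $x_t=\int\nu_t$ and $x_0=1$. All three stationary densities equal one on $A$, so $\nu_t=x_{t-1}$ on $A$ for every $t\geq1$. Consequently $x_{t+1}=x_t+Zx_{t-1}$. The integral in the statement is $x_{T+1}\le8(1+|Z|)^T$. ∎

**Lemma 5** *If the problem is not simple, there are bases arbitrarily close to $1$ in the supremum norm for which $1,\Phi^0_1,\Phi^0_2$ are linearly independent on $B$.*

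*Proof.* Start from the uniform density, for which $R$ and $q$ are constant. The functions $1$ and $\Phi_2$ are independent on $B$, because $c$ is nonconstant there. If $\Phi_1$ is independent of them, we are done.

Otherwise $\Phi_1=k_0+k_1\Phi_2$ on $B$. Choose $g_0$ with $\int g_0=0$ and $\int g_0\Phi_2=1$. Along the path $1+t\alpha g_0$, the derivative of $m(y)$ at $t=0$ is a constant vector plus $\alpha(y)(k_1,1)^\top$.

Let $e_t$ be the residual of the $L^2(B)$ projection of $\Phi_1$ on $1$ and $\Phi_2$ along this path. Its derivative at zero is $\alpha\Omega$ plus an element of a fixed space of dimension at most four, where
$$
\Omega=(k_1\partial_{m_1}+\partial_{m_2})(\Phi_1-k_1\Phi_2)=\frac{\varphi'(v)}{\varphi'(R)}\Big\{\beta(d+q)\frac{\varphi''(v)}{\varphi'(v)}-q\frac{\varphi''(R)}{\varphi'(R)}\Big\}.
$$
The ratio $\varphi''/\varphi'$ is $(\theta-1)/v$ or $\lambda$, and it is nonzero because $\gamma\psi\ne1$. If $\Omega$ vanished on $B$, we would have $d=qu/(\beta R)$ there when $\psi\ne1$, and $d$ constant there when $\psi=1$. Either would make $b/c$ constant on $B$.

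So the functions $\alpha\Omega$ span an infinite-dimensional space, and some $\alpha$ makes the derivative of $e_t$ nonzero. Then $e_t\ne0$ for all small $t\ne0$. ∎

For such a base, choose $g=(g_1,g_2)^\top$ in $C_c^\infty(B)$ with $\int g=0$ and $\int\Phi^0g^\top=I$.

### A.8 Proof of Theorem 2

Place $N_H\asymp H^{-n}$ disjoint cubes of side $H$ in $A$. On each, put a rescaled copy $\varpi_i$ of a smooth bump with values in $[0,1]$, equal to one near the center and to zero near the boundary. For $\tau\in\{0,1\}^{N_H}$ let
$$
a=\epsilon\sum_i\tau_i\varpi_i.
$$

We use the Varshamov–Gilbert bound and Fano's inequality (Tsybakov, 2009, Chapter 2). The first provides at least $2^{N_H/8}$ vectors $\tau$ at mutual Hamming distance at least $N_H/8$. Suppose that each indexes a mixture $\mathbb P_\tau$ of sample laws from $\mathcal F$, and that prices attached to different vectors are at $L^2$ distance at least $\Delta$. The second then gives $\mathfrak R_T\gtrsim\Delta$, provided $\max_\tau\mathrm{KL}(\mathbb P_\tau,\mathbb P_0)$ is at most a small enough multiple of $N_H$.

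We also use $\mathrm{KL}(\mathbb P_\tau,\mathbb P_0)\le\log\int(d\mathbb P_\tau)^2/d\mathbb P_0$. Below, $\nabla q$ denotes the gradient of $\beta m_1/\chi(m_2)$.

**Part (i).** We need a base and a function $g_*\in C_c^\infty(B)$ with $\int g_*=0$ and $\nabla q(\mu^0)\cdot\int g_*\Phi^0\ne0$. If the problem is not simple, use Lemma 5 and take $g_*=g_1$.

If it is simple, take the uniform base. Then $\nabla q(\mu^0)\cdot\Phi^0$ is a positive multiple of
$$
\varphi'(v)(d+q)-(q/\beta)\chi'(\mu_2^0)\varphi(v).
$$
This is an increasing affine function of $d$ if $\gamma\psi=1$ or $c$ is constant. It is $k\varphi(v)$ plus a constant if $d=ku$ and $\psi\neq1$. Since $d$ is nonconstant on $B$, so is this function, and $g_*$ exists.

Take $f=f_0+a(y)g_*(y')$ and $\epsilon=H^s$. Both $f$ and $m=P_0\Phi(m)+a\int g_*\Phi(m)$ are bounded in $C^s$, so $f\in\mathcal F$. By Lemma 2, $m=m^0+O(\epsilon)$.

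On a cube with $\tau_i=0$, the function $q$ is constant. On a cube with $\tau_i=1$, its values near the center and near the boundary differ by an amount of order $\epsilon$. Hence $\Delta\gtrsim\epsilon$. Lemma 4 bounds the divergence by $O(1+T\epsilon^2)$. Taking $T\epsilon^2$ to be a small multiple of $H^{-n}$ gives $\epsilon\asymp T^{-\kappa_0}$.

**Construction for parts (ii) and (iii).** Fix a base from Lemma 5. Let $h\le H$ tend to zero, and put $\epsilon=h^\rho$.

*Step 1: a random field.* Cover $A$ by $O(h^{-n})$ grid cubes of side $h$. Let $\sigma_j$ be rescaled copies of a smooth cutoff, equal to one on cube $j$ and supported in its double. With independent $U_j$ uniform on a period of the cosine, set
$$
\xi(y)=\cos\Big(\sum_jU_j\sigma_j(y)\Big).
$$
At each $y\in A$ some $\sigma_j(y)$ equals one, so $\xi(y)$ has exactly the law of $\cos U_1$. Derivatives of order $k$ are $O(h^{-k})$. Changing one $U_j$ changes $\xi$ on a set of measure $O(h^n)$.

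Let $\bar\chi(x,a)=\mathbb E\chi(x+a\cos U_1)$. This function is analytic and even in $a$, so it is smooth in $(x,a^2)$. For $\mu$ near $\mu^0$ define
$$
\Theta(\mu,a,\xi)=\Big(\mu_1\Big\{\frac{\chi(\mu_2+a\xi)}{\bar\chi(\mu_2,a)}-1\Big\},\ a\xi\Big)^\top.
$$
For fixed $\mu$ it has mean zero at each $y$. It vanishes where $a=0$, and both $\Theta$ and $\partial_\mu\Theta$ are $O(\epsilon)$.

*Step 2: exact equilibria.* For each realization of $\xi$, solve
$$
m=P_0\Phi(m)+\Theta(\mu,a,\xi),\qquad\mu=\int\Phi(m).\tag{18}
$$
This is the fixed-point equation of the map
$$
m\mapsto m^0+(I-\mathcal A_0)^{-1}\big[P_0\Phi(m)-m^0-\mathcal A_0(m-m^0)+\Theta\big].
$$
By Lemma 1, the map preserves a ball $\|m-m^0\|_\infty\le C\epsilon$. On that ball it is $O(\epsilon)$-Lipschitz in both $L^\infty$ and $L^1$. So (18) has a unique solution in the ball, and changing one $U_j$ changes the solution by $O(\epsilon h^n)$ in $L^1$. The same bound holds for the changes in $\mu$ and in $Q:=\int\Phi(m)g^\top=I+O(\epsilon)$.

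Define
$$
f=f_0+F,\qquad F(y,y')=g(y')^\top Q^{-1}\Theta(\mu,a(y),\xi(y)).
$$
Then $\int F\,dy'=0$, $\|F\|_\infty\lesssim\epsilon$ and $\|F\|_{C^\rho}\lesssim\epsilon h^{-\rho}=1$. Moreover $\int F(\cdot,y')\Phi(m)(y')dy'=\Theta$. Thus $m$ solves (3) for $f$, and by uniqueness it is the equilibrium.

Put $\bar m=P_0\Phi(m)$. This function has bounded derivatives of every order and equals $\mu$ on $A$. By (2),
$$
q=\beta\bar m_1/\bar\chi(\bar m_2,a).\tag{19}
$$
The oscillations have cancelled. In particular, $f\in\mathcal F$ whenever $\epsilon^2\lesssim H^s$.

*Step 3: the mixtures are close to the base.* Let $\mathbb P_\tau$ be the sample law averaged over $\xi$. Let $Z=\iint FF'$ for two independent fields.

Changing one $U_j$ changes $F$ by $O(\epsilon h^n)$ in $L^1$, and hence changes $Z$ by $O(\epsilon^2h^n)$. The bounded differences inequality gives
$$
\mathbb Ee^{\pm T(Z-\mathbb EZ)}\le e^{CT^2\epsilon^4h^n}.
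$$
By the Efron–Stein inequality, $(\mu,Q)$ has standard deviation $O(\epsilon h^{n/2})$. The kernel $F$ is $O(\epsilon)$-Lipschitz in $(\mu,Q)$, and it would have mean zero if $(\mu,Q)$ were replaced by its mean. Hence $\mathbb EZ=\|\mathbb EF\|_2^2\lesssim\epsilon^4h^n$. Lemma 4 now yields
$$
\int\frac{(d\mathbb P_\tau)^2}{d\mathbb P_0}\le16\exp(CT^2\epsilon^4h^n).\tag{20}
$$

**Part (ii).** By part (i) we may assume $\kappa_2<\kappa_0$, which implies $s>2\rho$. Take $\epsilon^2=H^s$, so that $h=H^{s/(2\rho)}\le H$.

Here $\chi''(\varphi(R))=(1-\theta)R^{-1-\theta}\ne0$, and
$$
\bar\chi(x,a)=\chi(x)+a^2\chi''(x)/4+O(a^4).
$$
By (19), $q$ is constant on a cube with $\tau_i=0$. On a cube with $\tau_i=1$, its values near the center and near the boundary differ by an amount of order $\epsilon^2$, since $\mu_1$ is bounded away from zero. This holds for every realization of $\xi$, so $\Delta\gtrsim\epsilon^2$.

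Choose $H$ so that $T^2\epsilon^4h^n$ is a small multiple of $H^{-n}$. Then (20) and Fano's inequality give $\mathfrak R_T\gtrsim\epsilon^2$. The choice of $H$ means that $(\epsilon^2)^{2+n/(2\rho)+n/s}\asymp T^{-2}$, that is, $\epsilon^2\asymp T^{-\kappa_2}$.

**Part (iii).** By part (i) we may assume $\rho<n/4$. Since $d=b/c$ is nonconstant, we can place $A$ where $d-\bar d$ does not vanish, with $\bar d=\int e^{\lambda u}d/\int e^{\lambda u}$. Use one fixed bump, $a=\epsilon\varpi$, and take $h=T^{-2/(4\rho+n)}$. Then $\epsilon^2=T^{-\kappa_1}$, and the right-hand side of (20) is a constant $C_0$.

Now $\chi(x)=\lambda x$ and $\Phi(y,tm)=t^\beta\Phi(y,m)$. Therefore $m=(1+a\xi/\mu_2)\bar m$, and
$$
\bar m=P_0\Phi(\bar m)+e(\mu),\qquad e(\mu)=\int_A\{(1+a\xi/\mu_2)^\beta-1\}\Phi(y,\mu)dy.
$$
The vector $e(\mu)$ is $O(\epsilon)$-Lipschitz in $\mu$, and $|\mu-\mu^0|\le\|\bar m-m^0\|_\infty\lesssim\epsilon$. Linearizing, and absorbing the terms of order $\epsilon\|\bar m-m^0\|_\infty$, gives
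$$
\bar m-m^0=(I-\mathcal A_0)^{-1}e(\mu^0)+O(\epsilon|e(\mu^0)|).
$$
Since $\mathbb E\xi=0$ and $\mathbb E\xi^2=1/2$,
$$
\mathbb Ee(\mu^0)=\epsilon^2c_*\int\varpi^2\Phi^0+O(\epsilon^3),\qquad c_*=\frac{\beta(\beta-1)}{4(\mu_2^0)^2}\ne0.
$$
The standard deviation of $e(\mu^0)$ is $O(\epsilon h^{n/2})=o(\epsilon^2)$. By (19), uniformly in $y$,
$$
q-q^0=\epsilon^2\{c_*\dot q+o_p(1)\},\qquad\dot q=\nabla q(m^0)\cdot(I-\mathcal A_0)^{-1}\int\varpi^2\Phi^0.
$$

It remains to check that $\dot q\ne0$. At the uniform density, $\dot q$ is the derivative at $t=0$ of the constant $q$ determined by $m=\int(1+t\varpi^2)\Phi(y,m)dy$. That constant equals $\beta/(1-\beta)$ times the mean of $d$ under weights proportional to $(1+t\varpi^2)e^{\lambda u}$. Hence
$$
\dot q=\frac\beta{1-\beta}\,\frac{\int\varpi^2e^{\lambda u}(d-\bar d)}{\int e^{\lambda u}}\ne0.
$$
By continuity, $\dot q\ne0$ for every base close enough to the uniform density. We choose the base from Lemma 5 accordingly.

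So there is $c_1>0$ such that $\|q-q^0\|_2>2c_1\epsilon^2$ with probability at least $3/4$. Let $\hat q$ be any estimator. If its error under the mixture exceeds $c_1\epsilon^2$ with probability at least $1/4$, the bound follows. Otherwise the event $\{\|\hat q-q^0\|_2>c_1\epsilon^2\}$ has mixture probability at least $1/2$. By (20) and Cauchy–Schwarz, it then has $\mathbb P_0$-probability at least $1/(4C_0)$. In both cases the maximal risk is at least a constant times $\epsilon^2=T^{-\kappa_1}$. ∎
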